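\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Counting extreme functions on a grid]{Counting extreme functions of the
Gomory--Johnson infinite group problem on a grid, and the complexity of
searching for them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We count the continuous piecewise linear extreme functions of the one-row
Gomory--Johnson problem whose breakpoints and right-hand side $f$ lie in
$\frac1q\Z$. When $qf$ and $q(1-f)$ tend to infinity, there are at least
$3^{q/2-o(q)}$ of them, and only an exponentially small fraction have two or
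three slopes. We also show that it is NP-complete to decide whether an extreme
function on a given grid satisfies prescribed additivity relations.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

\subsection{The group problem and its extreme functions}
The group relaxations of Gomory \cite{G} and of Gomory and Johnson \cite{GJ}
turn a row of a simplex tableau into cutting planes. Let $G=\R$ (the infinite
group problem) or $G=\frac1q\Z$ (the finite one), and let $f\in G$ with $0<f<1$.
Write $R_f(G/\Z)$ for the convex hull of the finitely supported
$y\colon G/\Z\to\Z_+$ with $\sum_r r\,y(r)=f$ in $G/\Z$. A function
$\pi\colon G/\Z\to\R_+$ is \emph{valid} if $\sum_r\pi(r)y(r)\ge1$ on this set.
A valid function is \emph{minimal} if no other valid function lies below it,
and \emph{extreme} if it is not the midpoint of two distinct valid functions.

Throughout, $qf$ is an integer. An \emph{extreme function on the grid
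$\frac1q\Z$} is an extreme function for $R_f(\R/\Z)$ that is continuous and
piecewise linear with breakpoints in $\frac1q\Z$. Let $N(q,f)$ be the number of
these functions, and $N_k(q,f)$ the number of those with exactly $k$ slopes.

\subsection{The number of slopes}
By the Two Slope Theorem \cite{GJ}, every continuous piecewise linear minimal
function with two slopes is extreme. Most other classical examples have three
slopes. Gomory and Johnson \cite{GJ03} expected more complicated ones to exist,
but these proved hard to find. Chen \cite{Chen} reached four slopes, Hildebrand
five (see \cite{KZ}), and K\"oppe and Zhou \cite{KZ} twenty-eight. Basu,
Conforti, Di Summa and Paat \cite{BCDP} then gave an extreme function with $k$
slopes for every $k\ge2$.

These are existence results, and there is much evidence that functions with few
slopes are the prevalent ones. They receive most of the hits in shooting
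experiments \cite{GJE}. For rational $f$, the 2-slope extreme functions are
uniformly dense among the continuous minimal functions \cite{BHM}, and every
extreme function of a finite cyclic group is the restriction of one of them
\cite{KZinj}.

\subsection{Computer-based search and earlier counts}
The closest work to ours is that of K\"oppe and Zhou \cite{KZ}, who enumerated
extreme functions on grids. Their exhaustive search for $q\le27$ found nothing
with more than six slopes. To go further they prescribed some additivity
relations, a \emph{partial painting}, and looked for extreme functions
satisfying them by mixed integer programming and by backtracking.

Their work raises three questions. How many functions does such a search have
to find? Do most of them have few slopes? Can the search under a partial
painting be done in polynomial time? Gomory and Johnson \cite{GJ} showed that
the finite group problem has exponentially many extreme functions. On the grid,
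the Two Slope Theorem can account for at most $2^{q/2+1}$ functions
(Lemma~\ref{lem:pattern}), and we know of no earlier lower bound on $N(q,f)$
beyond this.

\subsection{New methods; outline of the paper}
Section~\ref{sec:grid} recalls the extremality test of Basu, Hildebrand and
K\"oppe \cite{BHK}.

Section~\ref{sec:hooks} contains the main construction. We give $\pi$ strictly
decreasing slopes on the first few grid intervals. A monotone stretch of $\ell$
intervals elsewhere can then take any of $2^{\ell-1}$ shapes, called
\emph{hooks}, each of which is tied to the origin by additivity relations.
Alternating rising and falling hooks yields almost three choices per interval.
A part of bounded length makes the whole function extreme.

Section~\ref{sec:code} bounds the number of 3-slope functions by encoding them.
The method is adapted from the satisfiability coding lemma of Paturi, Pudl\'ak
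and Zane \cite{PPZ}.

Section~\ref{sec:np} treats the search problem. An interval can be covered in
several alternative ways, and we use this to express a clause.

\subsection{Summary of new results}
For $W\ge3$, let $\gamma_W$ be the positive solution of
\begin{equation}\label{eq:gamma}
 \sum_{\ell=1}^{W}2^{\ell-1}\gamma^{-\ell}=1 .
\end{equation}
These numbers increase to $3$. Substitution shows that $\gamma_3>2.46$,
$\gamma_5>2.82$ and $\gamma_{14}>2.99$.

\begin{theorem}\label{thm:lower}
Let $W\ge3$ and $1<\gamma<\gamma_W$. There is a constant $C=C(W,\gamma)$ such
that
\[
 N_{2W}(q,f)\ge\gamma^{q/2}\qquad\text{whenever } C\le qf\le q-C .
\]
Hence $N(q,f)\ge 3^{q/2-o(q)}$ as $\min\{qf,\,q-qf\}\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Uniformly in $f$, we have $N_2(q,f)\le2^{q/2+1}$ and
$N_3(q,f)\le 2.82^{q/2}\,q^{O(\sqrt q)}$.
\end{theorem}

\begin{corollary}\label{cor:rare}
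There is an absolute constant $C$ such that, for $C\le qf\le q-C$, the fraction
of extreme functions on the grid $\frac1q\Z$ that have at most three slopes is
at most $0.97^q$.
\end{corollary}

In particular, fix a rational $f$ and let $q$ grow. Then the 6-slope functions
are exponentially more numerous than the 2-slope functions. The 10-slope
functions are exponentially more numerous than all 2-slope and 3-slope
functions together. There are eventually more than $2.99^{q/2}$ functions with
28 slopes.

\begin{theorem}\label{thm:np}
The following problem is NP-complete, already for $f=\frac12$. Given $q$ in
unary and a set $Z$ of pairs in $\frac1q\Z/\Z$, decide whether some extreme
function $\pi$ on the grid $\frac1q\Z$ satisfies $\pi(x)+\pi(y)=\pi(x+y)$ for
all $(x,y)\in Z$.
\end{theorem}

For extreme functions of the finite group problem, the same question asks
whether a face of a polytope is nonempty, and linear programming answers it.

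We do not prove an upper bound on $N(q,f)$ matching Theorem~\ref{thm:lower}, nor
do we know whether Corollary~\ref{cor:rare} holds with four slopes in place of
three. Our constants $C$ are far beyond the reach of computation.

\section{Restriction to the grid -- Tight triples and covered intervals}
\label{sec:grid}

\subsection{The extremality test}
Put $F=qf$ and rescale the argument by $q$, so that the grid becomes
$\Z_q=\Z/q\Z$. An \emph{interval} is a set $[x,x+1]$ with $x\in\Z_q$, and its
\emph{increment} is $\pi(x+1)-\pi(x)$. The \emph{reflection} is the map
$x\mapsto F-x$. A \emph{triple} is an element $(x,y,z)\in\Z_q^3$ with $x+y+z=F$.

By \cite{GJ}, a function on $\Z_q$ is minimal if and only if its interpolation
is, and this happens exactly when $\pi(0)=0$, $\pi(x)+\pi(F-x)=1$ for all $x$,
and
\begin{equation}\label{eq:triple}
 \pi(x)+\pi(y)+\pi(z)\ge1\qquad\text{for every triple }(x,y,z).
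\end{equation}
This is subadditivity in the symmetric form of \cite{SJ}. Let $\Pi$ be the
polytope defined by these conditions. A triple is \emph{tight} if equality
holds in \eqref{eq:triple}, that is, if $\pi(x)+\pi(y)=\pi(x+y)$. Every triple
containing $0$ is tight. We use the following two configurations, up to
permuting the coordinates.
\begin{itemize}
\item An \emph{additive edge} is a pair of tight triples $(x,y+1,z)$,
$(x+1,y,z)$. It \emph{joins} $[x,x+1]$ to $[y,y+1]$, and $z$ is its
\emph{pivot}.
\item An \emph{additive triangle} consists of tight triples $(x+e,y,z)$,
$(x,y+e,z)$, $(x,y,z+e)$, where $e=\pm1$. Its intervals are those with endpoints
$\{x,x+e\}$, $\{y,y+e\}$ and $\{z,z+e\}$.
\end{itemize}
Joined intervals have equal increments under every function for which the two
triples are tight. The edges with pivot $0$ join each interval to its
reflection. An interval is \emph{covered} if its connected component contains
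an interval of an additive triangle. These are the notions of
\cite[section~3.1]{KZ}, written with $F-x-y$ in place of $x+y$.

\begin{theorem}[\cite{BHK}, as stated in {\cite[section~3.1]{KZ}}]\label{thm:test}
The interpolation of $\pi\in\Pi$ is extreme for $R_f(\R/\Z)$ if and only if
$\pi$ is a vertex of $\Pi$ and all intervals are covered.
\end{theorem}

\subsection{Functions with valleys}
It is convenient to construct $p=2H\pi$ for a suitable $H>0$, and to do so on
\[
 J=\bigl[\tfrac{F-q}2,\tfrac F2\bigr].
\]
A continuous function on $J$ with value $H$ at both ends extends uniquely to a
continuous $q$-periodic function with $p(x)+p(F-x)=2H$. In the extension, an
interval and its reflection have the same increment.

Our functions stay close to $H$ on $J$, except in a few valleys. As in
\cite{BHM}, this makes most inequalities slack.

\begin{lemma}\label{lem:valley}
Let $p(0)=0$ and $p(x)+p(F-x)=2H$ on $\Z_q$. Let $O,V\subseteq\Z_q$, and let
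$\mu\le\mu'$ satisfy $2\mu+\mu'\ge2H$. Suppose that
\begin{enumerate}
\item $p(x+a)-p(x)\le p(a)$ for all $a\in O$ and $x\in\Z_q$;
\item $p\ge\mu$ on $V$, and $p\ge\mu'$ outside $O\cup V$;
\item $p(x)+p(y)+p(z)\ge2H$ for all triples in $V^3$.
\end{enumerate}
Then $p/(2H)\in\Pi$.
\end{lemma}

\begin{proof}
Condition (1) gives \eqref{eq:triple} for triples that meet $O$. Any other
triple either lies in $V^3$ or has sum at least $2\mu+\mu'$.
\end{proof}

\section{Construction of extreme functions from hooks}\label{sec:hooks}

\subsection{Hooks}
Fix $W\ge3$ and $1<\gamma<\gamma'<\gamma_W$. All constants in this section
depend only on these numbers. For $1\le j\le W$ put
\[
 \sigma_j=2W^2+1-j,\qquad d_j=\sigma_1+\dots+\sigma_j,
\]
and let $d_0=0$ and $D=d_W$. We describe a function by the word of its
increments, in the letters $\pm\sigma_j$. Powers denote repetition, and a
\emph{factor} is a subword of consecutive letters. The \emph{mirror image}
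$\bar w$ is obtained by reversing $w$ and changing all signs. We write $B_j$ for
the word $\sigma_1\sigma_2\cdots\sigma_j$, and $B=B_W$.

\begin{definition}
A \emph{rising hook} of length $\ell\le W$ is an arrangement of
$\sigma_1,\dots,\sigma_\ell$ in which, for every $i$, the letters
$\sigma_1,\dots,\sigma_i$ occupy consecutive positions. A \emph{falling hook} is
the negative of a rising hook.
\end{definition}

Each new letter is attached on the left or on the right, so there are
$2^{\ell-1}$ rising hooks of length $\ell$. For $\ell=3$ they are
$\sigma_1\sigma_2\sigma_3$, $\sigma_3\sigma_1\sigma_2$,
$\sigma_2\sigma_1\sigma_3$ and $\sigma_3\sigma_2\sigma_1$. The reversal of a
hook is a hook.\footnote{The nested spans of a hook form one of the non-crossing
alternating trees of Gelfand, Graev and Postnikov \cite{GGP}. Trees of tight
pairs likewise describe the vertices of polytopes of Lipschitz functions
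\cite{GP}. These works suggested the construction; we use no result from them.}

\begin{lemma}\label{lem:window}
A word of length $a\le W$ has sum at most $d_a$ in absolute value if it contains
both signs, or if its letters are distinct, or if it is a factor of
$\pm(\sigma_1\cdots\sigma_W\sigma_W\cdots\sigma_1)$.
\end{lemma}

\begin{proof}
If both signs occur, the absolute value is at most
$(a-1)\sigma_1\le a\sigma_1-\binom a2=d_a$. For distinct letters of one sign the
claim is clear. In the last case, a factor not yet dealt with consists, up to
sign, of the $i$ smallest letters followed by $a-i$ distinct letters. These two
parts have sums at most $d_a-d_{a-i}$ and $d_{a-i}$.
\end{proof}

\subsection{Building blocks}\label{sec:blocks}
A \emph{block} is a concatenation of hooks that has sum $0$, begins with a
negative letter and ends with a positive letter. Every block will start and end
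at height $H$.

\smallskip\noindent\textit{Free blocks.}
Consider the words of length $m$ that consist of alternately falling and rising
hooks, the first one falling. Their number $a_m$ is positive and satisfies
$a_m=\sum_{\ell=1}^W2^{\ell-1}a_{m-\ell}$ for $m\ge W$. By \eqref{eq:gamma} and
induction, $a_m\ge\gamma_W^{m-W}$. Sort these words by their sum and the sign of
their last letter. There are at most $4m\sigma_1+2$ classes. If $w$ and $w'$ are
in the same class, then $w\,\overline{w'}$ is a block whose hooks alternate. We
call it a \emph{free block}. By the Cauchy--Schwarz inequality there are at
least $a_m^2/(4m\sigma_1+2)$ free blocks. Fix $m$ so large that this number is
at least $(\gamma')^{2m}$.

\smallskip\noindent\textit{Fillers.}
The block $\bar B_1B_1$ has length $2$. The block
$(\bar B_1B_2)^{\sigma_3}(\bar B_3B_2)^{\sigma_2}$ has the odd length
$3\sigma_3+5\sigma_2$.

\smallskip\noindent\textit{Caps.}
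These occupy the ends of $J$. If the right end is an integer, its cap is
$\bar BB$. Otherwise its cap is $(\bar B_1B_2\bar B_3B_2)^{\sigma_1/2}$, which
has sum $\sigma_1/2$, followed by the letter $-\sigma_1$ on the interval centered
at that end. In both cases the height at the end of $J$ is $H$. At the left end
we use the mirror image of the appropriate one of these two words.

\smallskip\noindent\textit{The calibration word.}
For $1\le j\le W$ let
\[
 u_j=B^{D-d_j}(B_j\bar B)^D .
\]
Both $u_j$ and $\bar u_j$ have sum $0$ and nonnegative partial sums. They begin
with a positive letter and end with a negative one. Let $t$ be a common multiple
of their lengths, and let $U_1,\dots,U_{2W}$ be the powers of
$u_1,\bar u_1,\dots,u_W,\bar u_W$ that have length $t$. Put $U=U_1\cdots U_{2W}$.

\smallskip
Now fix $H=3nD$. Here the integer $n$ is so large that $H/15$ exceeds $D$ and
the total variation of each free block, filler and cap, and of $U$.

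\smallskip\noindent\textit{Valleys.}
A valley is a block with a marked point, its \emph{anchor}. The \emph{origin
valley} is $\bar B^{3n}B^{3n}$, anchored at its midpoint, which has height $0$.
The other valleys come in $2W-1$ \emph{groups} of three, and each group has an
integer \emph{defect} $e$.
\begin{itemize}
\item The \emph{calibration group} has defect $2Wt$. It consists of three
copies of $\bar B^nUB^n$, anchored where $U$ begins. The anchors have height
$2H/3$, the least height in these valleys.
\item For $2\le j\le W$ and $e=\pm1$ there is a \emph{triangle group} with
defect $e$. Let $h_j$ be the hook obtained from $B$ by moving $\sigma_j$ to the
front, and let $T_j=\bar h_j^{\,n}h_j^n$. The group consists of $T_j$, $T_j$ and
$\bar B_jB_{j-1}T_j\bar B_{j-1}B_j$, anchored at their midpoints. The heights of
the anchors add up to $2H-\sigma_j$. In each of these valleys, every other grid
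point is at least $\sigma_j$ higher than the anchor, with equality for the two
neighbors of the anchor.
\end{itemize}

\subsection{Assembly}
Let $V$ denote the set of grid points in the grouped valleys. The following
lemma is proved in Appendix~\ref{sec:place}.

\begin{lemma}\label{lem:place}
There is a constant $C$ such that, for $C\le F\le q-C$, the valleys can be
placed in $J$ with the origin valley anchored at $0$ and with these properties.
\begin{enumerate}
\item The valleys and caps are separated by gaps no shorter than the odd filler.
\item The anchors of a group with defect $e$ add up to $F-e$ in $\Z_q$.
\item Every triple in $V^3$ has one point in each valley of a single group, and
the displacements of its points from the anchors add up to the defect.
\end{enumerate}
\end{lemma}

Fill each gap as follows. If its length is odd, begin with the odd filler. Then
insert as many free blocks as fit, chosen arbitrarily, and finish with fillers
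of length $2$. This defines $p$ on $J$, and hence on $\Z_q$. Let $\pi=p/(2H)$.
The cyclic word of $p$ is a concatenation of hooks and contains all $2W$
letters.

\subsection{Properties of the assembled functions}

\begin{lemma}\label{lem:min}
The function $\pi$ is minimal.
\end{lemma}

\begin{proof}
The sign changes at every junction of blocks and caps. Up to sign and reversal,
a maximal factor of constant sign is therefore a hook, a power of a hook of
length $W$, a word $B^iB_j$, or the word
$\sigma_1\cdots\sigma_W\sigma_W\cdots\sigma_1$ centered at an end of $J$. In the
first three cases, any $W$ or fewer consecutive letters are distinct. So
Lemma~\ref{lem:window} gives $|p(x+a)-p(x)|\le d_a$ for all $x$ and
$0\le a\le W$.

Let $O$ be the set of grid points of the origin valley. If $a\in O$ and
$|a|=iW+j$ with $0\le j<W$, then $p(a)=iD+d_j$. Adding $i+1$ of the preceding
inequalities gives condition~(1) of Lemma~\ref{lem:valley}.

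We have $p\ge 2H/3-D\ge0.6H$ on $V$, and $p\ge0.8H$ on $J\setminus(O\cup V)$.
Since $p\le1.2H$ on $J$, also $p\ge0.8H$ outside $J$. This is condition~(2) with
$\mu=0.6H$ and $\mu'=0.8H$.

By Lemma~\ref{lem:place}, a triple in $V^3$ belongs to one group. In the
calibration group, all three heights are at least $2H/3$. In a triangle group,
the displacements add up to $\pm1$, so one of them is nonzero. The heights then
add up to at least $(2H-\sigma_j)+\sigma_j$. This is condition~(3).
\end{proof}

\begin{lemma}\label{lem:cover}
Intervals carrying the same letter lie in the same component, and all intervals
are covered.
\end{lemma}

\begin{proof}
Take a rising hook. Let its letters $\sigma_1,\dots,\sigma_i$ occupy
$[x_i,y_i]$, and put $x_0=y_0=x_1$. Then $y_i-x_i=i$ and
$p(y_i)-p(x_i)=d_i=p(i)$, so the triple
\[
 (i,\;x_i,\;F-y_i)
\]
is tight. From $i-1$ to $i$, the first entry increases by one and exactly one of
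the others decreases by one. The two triples thus form an additive edge. It
joins $[i-1,i]$ to the interval carrying $\sigma_i$, or to the reflection of that
interval. For a falling hook, the triples $(-i,y_i,F-x_i)$ connect the letter
$-\sigma_i$ to $[-i,-i+1]$ in the same way. This proves the first claim.

Let $e=\pm1$. The choice $(x,y,z)=(0,0,F-e)$ gives an additive triangle with an
interval carrying $e\sigma_1$. For $j\ge2$, the anchors of the triangle group
with parameters $j,e$ give an additive triangle whose intervals carry
$e\sigma_j$.
\end{proof}

\begin{lemma}\label{lem:vertex}
The function $\pi$ is a vertex of $\Pi$.
\end{lemma}

\begin{proof}
Let $\theta\in\Pi$ be tight on all tight triples of $\pi$. By
Lemma~\ref{lem:cover}, the increment of $\theta$ on an interval depends only on
its letter. Write $\Theta(w)$ for the sum of these increments along a word $w$.

Let $x,y,z$ be the anchors of the calibration group. The triple
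$(x+it,y+jt,z+kt)$ is tight for all integers $i,j,k\ge0$ with $i+j+k=2W$.
Comparing the indices $(0,j,2W-j)$ and $(1,j-1,2W-j)$ shows that
$\Theta(U_j)=\Theta(U_1)$ for $1\le j\le2W$. Put $\beta=\Theta(U_1)/t$ and
$\Theta'(w)=\Theta(w)-\beta\cdot\operatorname{length}(w)$. Then $\Theta'$
vanishes on every $u_j$ and $\bar u_j$.

From $u_W=(B\bar B)^D$ we obtain $\Theta'(B)=-\Theta'(\bar B)=\alpha D$ for some
$\alpha$. Hence
\[
 0=\Theta'(u_j)=(D-d_j)\alpha D+D\,\Theta'(B_j)-\alpha D^2,
\]
that is, $\Theta'(B_j)=\alpha d_j$. Likewise $\bar u_j$ gives
$\Theta'(\bar B_j)=-\alpha d_j$. Taking differences in $j$, we find
$\Theta(s)=\alpha s+\beta$ for every letter $s$. Summing around the circle gives
$q\beta=0$. So $\theta=\alpha p$, and $\theta(F)=1$ forces $\theta=\pi$.
\end{proof}

\subsection{Result: Many extreme functions with many slopes}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:min}--\ref{lem:vertex} and Theorem~\ref{thm:test}, every
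choice of free blocks gives an extreme function with $2W$ slopes. Different
choices give different functions. The free blocks fill $J$ except for a total
length bounded by a constant $C'$. Hence
$N_{2W}(q,f)\ge(\gamma')^{q/2-C'}$. Since $q\ge2C$, this is at least
$\gamma^{q/2}$ once $C$ is large enough. The last assertion follows from
$\gamma_W\to3$.
\end{proof}

\section{Encoding extreme functions with few slopes}\label{sec:code}

\subsection{Slope patterns}
The \emph{pattern} of a $k$-slope function assigns to each interval the rank of
its increment among the $k$ values.

\begin{lemma}\label{lem:pattern}
An extreme function on the grid is determined by its pattern, so
$N_k(q,f)\le k^{q/2+1}$. For fixed $k$, there are only $q^{O(1)}$ possibilities
for its set of increments.
\end{lemma}

\begin{proof}
Fix the pattern of an extreme function $\pi$ and regard the $k$ increments as
unknowns. Impose periodicity, and equality on all tight triples of $\pi$. These
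are linear equations with integer coefficients of size $O(q)$.Since $\pi$ is a vertex of $\Pi$, they have a unique solution. It is determined
by $k$ of the equations, which gives the second assertion.

For $k=2$, periodicity and $\pi(F)=1$ already determine the two increments from
the pattern. There are at most $q/2+1$ intervals up to reflection. This proves
the first assertion for $k=2$. \emph{The first assertion is claimed and used
only for $k=2$.}
\end{proof}

For the rest of the section, let $\pi$ be extreme with three increments
$s^-<s^0<s^+$. Call an interval \emph{intermediate} if its increment is $s^0$.
By subadditivity, $[0,1]$ has increment $s^+$ and $[-1,0]$ has increment $s^-$.
Thus $0$ is not an endpoint of an intermediate interval.

\begin{lemma}\label{lem:edge}
Every intermediate interval, or its reflection, is the interval $[x,x+1]$ of an
additive edge $(x,y+1,z)$, $(x+1,y,z)$ in which no entry is $0$.
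\end{lemma}

\begin{proof}
Both intervals joined by such an edge are intermediate, so we only need
$z\ne0$. Suppose all edges at the interval and at its reflection have pivot $0$.
Then these two form a component. By Theorem~\ref{thm:test}, it contains the
intervals of an additive triangle. Two triples of that triangle form an edge
whose pivot is an endpoint of an intermediate interval, a contradiction.
\end{proof}

\subsection{Scanning in random order}
Each $y\in\Z_q$ has a unique representative $y^*\in J\cap\Z$ that is congruent to
$y$ or to $F-y$. Cut the interval spanned by $J\cap\Z$ at grid points into at
most $\sqrt q$ \emph{segments} of length at most $M=\lceil\sqrt q\,\rceil$. A
\emph{header} consists of the three increments, the values at the endpoints of
the segments, an order of the segments, and a direction for each segment. Each
of these values is a combination of the increments with coefficients in
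$\{0,\dots,q\}$. By Lemma~\ref{lem:pattern}, only $q^{O(\sqrt q)}$ headers arise.

Given a header, scan the interior points of the segments in the prescribed order
and directions. Each step crosses one interval, chooses its increment, and so
assigns a value to a new point. Say that $y$ is \emph{known} once $y^*$ has a
value. A choice is \emph{permitted} if, after it, \eqref{eq:triple} holds for
all triples of known points.

Give each permitted choice a weight. The increments $s^-$ and $s^+$ have weight
$1$. The increment $s^0$ has weight $0.82$ if all three choices are permitted,
and weight $1.82$ otherwise. At every step the weights add up to at most $2.82$.
Let the weight of a complete scan be the product of the weights of its choices.
For each header,
\begin{equation}\label{eq:kraft}
 \text{the complete scans have total weight at most }2.82^{q/2}.
\end{equation}

\begin{lemma}\label{lem:weight}
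For some header, the scan that produces $\pi$ has weight at least
$2^{-O(\sqrt q)}$.
\end{lemma}

\begin{proof}
Take the increments and endpoint values of $\pi$. Choose the order and the
directions uniformly and independently at random. Let $\nu$ be the number of
intermediate intervals in the segments. For each such interval $I$, fix an edge
as in Lemma~\ref{lem:edge}. Call $I$ \emph{good} if a step of the scan crosses
it and $y$, $y+1$, $z$ are known after that step.

At a good interval, at most two choices are permitted. Indeed, suppose that the
new point is $(x+1)^*$. No entry of $(x+1,y,z)$ is the reflection of another,
since the third would then be $0$. So lowering the value at $x+1$ raises none of
the three values, and it violates \eqref{eq:triple} for this tight triple. One
of $s^-$ and $s^+$ would lower that value. If the new point is $x^*$, use
$(x,y+1,z)$ instead.

Let $S$ be the segment containing $I$. Choose segments $S_1$ and $S_2$ with
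$y^*,(y+1)^*\in S_1$ and $z^*\in S_2$. We discard the $O(\sqrt q)$ intervals $I$
that contain an endpoint of $S$. We also discard those with $S_1=S_2=S$. For
them, $x+y+z+1=F$ implies that $cx^*$ is within $2M+1$ of $jF$ modulo $q$, for
some $c\in\{\pm1,\pm3\}$ and some integer $j$ with $|j|\le2$. This leaves only
$O(M)$ possibilities for $x^*$.

Every remaining $I$ is good with probability at least $1/4$. If neither $S_1$
nor $S_2$ equals $S$, it suffices that $S$ is scanned after both, which has
probability at least $1/3$. Suppose exactly one of them equals $S$. It suffices
that the other is scanned before $S$, and that $S$ is scanned from the side of
$I$ on which the required points lie. These independent events each have
probability at least $1/2$.

So for some header at least $\nu/4-O(\sqrt q)$ intervals are good. The weight is
then at least
\[
 0.82^{\nu}\,(1.82/0.82)^{\nu/4-O(\sqrt q)}
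 =(0.82^3\cdot1.82)^{\nu/4}\,2^{-O(\sqrt q)},
\]
and $0.82^3\cdot1.82>1$.
\end{proof}

\subsection{Result: Two and three slopes are rare}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound on $N_2$ is in Lemma~\ref{lem:pattern}. A header and a complete scan
determine at most one function. Summing \eqref{eq:kraft} over all headers and
applying Lemma~\ref{lem:weight} gives the bound on $N_3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
Apply Theorem~\ref{thm:lower} with $\gamma=2.998$ and $W$ large. Then use
Theorem~\ref{thm:upper} and $2.82/2.998<0.97^2$.
\end{proof}

We expect the hook construction to have the right growth rate.

\begin{conjecture}
For fixed rational $f$, we have $N(q,f)=3^{q/2+o(q)}$, and $N_k(q,f)/N(q,f)$
tends to zero for every fixed $k$.
\end{conjecture}

\section{Search with prescribed partial paintings}\label{sec:np}

\subsection{Construction of a painting from a formula}
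Let a Boolean formula in conjunctive normal form be given. We take $F=q/2$ and
$H=18$, where $q$ is a multiple of $24$ to be chosen.

A \emph{site} is a point $P\in J\cap\Z$ with a \emph{type}
$(\ell_P,\epsilon_P)$. Here $\ell_P\in\{11,12,13\}$, the sum $P+\ell_P$ is odd,
and $|\epsilon_P|\le1$. The valley of the site is given by
\[
 p(P)=\ell_P+\epsilon_P,\qquad
 p(P+t)=\ell_P+|t|-1\quad(1\le|t|\le19-\ell_P).
\]
The origin valley is $p(a)=|a|$ for $|a|\le18$. At the other points of $J$, let
$p$ be $18$ if the point is even and $19$ if it is odd. All increments lie in
$[-1,1]$, and they equal $\pm1$ except next to a site or its reflection.

Each clause $c$ has a site $I_c$ of type $(12,0)$. Each occurrence $o$ of a
literal has a site $K_o$ of type $(12,0)$ and a \emph{switch} $S_o$ of type
$(13,\epsilon_o)$. The numbers $\epsilon_o$ are parameters, and we write
$p_\epsilon$ for the resulting function. The sites are arranged in the following
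groups. An entry given as a type denotes a new site used only in that group.

\begin{center}\small
\begin{tabular}{cllc}
\toprule
 & one group for each & sites & sum\\
\midrule
(a) & occurrence $o$ in clause $c$ & $I_c,\ K_o,\ S_o$ & $F$\\
(b) & pair $\{o,o'\}$ with opposite literals & $S_o,\ S_{o'},\ (11,-1)$ & $F$\\
(c) & clause $c$ & $I_c,\ I_c,\ (13,-1)$ & $F$\\
(d) & site $P$ among the $I_c,K_o,S_o$ & $P,\ (12,1),\ (25-\ell_P,-1)$ & $F$\\
(e) & occurrence $o$ & $K_o,\ (12,0),\ (12,0)$ & $F-1$\\
\bottomrule
\end{tabular}
\end{center}

Let $V$ be the set of grid points in the valleys of the sites. The next lemma is
also proved in Appendix~\ref{sec:place}.

\begin{lemma}\label{lem:sites}
In polynomial time one can find $q\ge1000$, of polynomial size, and positions of
the sites with the required parities and sums, such that the following holds.
The sites are at least $90$ apart, and $V\subseteq(q/7,q/5)$. Every triple in
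$V^3$ arises from the sites of one group, by displacements within their valleys
that add up to $0$ in (a)--(d) and to $1$ in (e).
\end{lemma}

The painting $Z$ requires the following triples to be tight.
\begin{enumerate}
\item For each interval $[x,x+1]$ not next to a switch or its reflection: the
triple $(1,x,F-x-1)$ if the increment is $1$, and $(-1,x+1,F-x)$ if it is $-1$.
\item In the groups (c) and (d): the triples with displacements $(1,-1,0)$ and
$(-1,1,0)$. In (c), also the one with displacements $(0,0,0)$.
\item In the groups (e): the six triples with displacements in $\{-1,0,1\}^3$.
\end{enumerate}
Every $p_\epsilon/36$ is tight on these triples. Those in (3) form four additive
triangles, which cover and connect the six intervals next to the three sites.

\subsection{Properties of functions satisfying the painting}

\begin{lemma}\label{lem:face}
The functions in $\Pi$ that satisfy $Z$ are exactly the $p_\epsilon/36$ with
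$|\epsilon_o|\le1$ for all $o$ and $\epsilon_o+\epsilon_{o'}\ge0$ for all pairs
with opposite literals.
\end{lemma}

\begin{proof}
Let $\theta\in\Pi$ satisfy $Z$, and write $\theta(1)=\alpha+\beta$ and
$\theta(-1)=\alpha-\beta$. On the intervals in (1), $\theta$ has increment
$\alpha s+\beta$ where $p$ has increment $s$. Let $P'$ be the second site in the
group (d) of $P$. By (2),
\[
 \theta(P+1)-\theta(P-1)=\theta(P'+1)-\theta(P'-1)=2\beta .
\]
The triples in (c) and (e) now give increment $\beta$ on both intervals next to
any site of type $(12,0)$. Summing around the circle yields $\beta=0$, and
$\theta(F)=1$ yields $\alpha=1/36$. Thus $\theta=p_\epsilon/36$ for some real
vector $\epsilon$. Subadditivity with the summands $\pm1$ gives
$|\epsilon_o|\le1$.

It remains to decide when $p_\epsilon/36$ is minimal. Conditions (1) and (2) of
Lemma~\ref{lem:valley} hold with $O$ the origin valley, $\mu=10$ and $\mu'=17$.
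So only triples in $V^3$ matter. In (e), all values are at least $12$. In
(a)--(d), the numbers $\ell_P$ add up to $37$. If the displacements are not all
zero, then at most one of them is zero, and the values add up to at least $36$.
If all are zero, the inequality says that the three numbers $\epsilon_P$ add up
to at least $-1$. This is automatic in (a), (c) and (d). In (b) it reads
$\epsilon_o+\epsilon_{o'}\ge0$.
\end{proof}

\begin{lemma}\label{lem:clause}
For a function as in Lemma~\ref{lem:face}, the two intervals next to $I_c$ are
covered if and only if $\epsilon_o=-1$ for some occurrence $o$ in $c$.
\end{lemma}

\begin{proof}
If $\epsilon_o=-1$, the triples $(I_c+t,K_o-t,S_o)$ with $|t|\le1$ are tight.
They join the two intervals to the covered intervals next to $K_o$.

Now suppose that no such $o$ exists. Let $[x,x+1]$ be one of the two intervals
or its reflection. Consider an additive edge $(x,y+1,z)$, $(x+1,y,z)$ with
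$z\ne0$. Both joined intervals have increment $0$, so $p(x)\in\{12,24\}$ and
$p(y)\in\{12,13,23,24\}$. Since $p(z)=36-p(x)-p(y)$ is positive, we have
$p(x)=12$ and $p(y)\ne24$.

If $p(y)=23$, then $z=\pm1$, and the reflection of $[y,y+1]$ is next to a switch.
Its endpoint $x+z$ is within distance $2$ of $I_c$, which is impossible.

Hence $x,y\in V$ and $p(z)\le12$. As $z$ lies between $q/10-1$ and $3q/14$, it is
outside the origin valley, so $z\in V$. The edge therefore belongs to a group
containing $I_c$ and a second site with $\epsilon_P=0$. This is a group (a) or
(c). In (a), if $[y,y+1]$ is next to $S_o$, then $p(z)=11$, a value that does not
occur in the valley of $K_o$. If it is next to $K_o$, then $p(z)=12$ in the
valley of $S_o$, which forces $\epsilon_o=-1$. So the group is (c). The edge then
joins intervals next to $I_c$, and its pivot lies in another valley.

Consequently, the two intervals and their reflections form a component. No pivot
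of an edge in this component is an endpoint of one of its intervals. It
therefore contains no interval of an additive triangle.
\end{proof}

\subsection{Result: NP-completeness}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
A vertex of $\Pi$ has encoding length polynomial in $q$, and the conditions of
Theorem~\ref{thm:test} can be checked in polynomial time. So the problem is in
NP. We reduce satisfiability to it using the painting $Z$.

Suppose that an extreme function satisfies $Z$. It equals some $p_\epsilon/36$.
Declare a literal true if one of its occurrences has $\epsilon_o=-1$. This is
consistent by Lemma~\ref{lem:face}. It satisfies every clause by
Theorem~\ref{thm:test} and Lemma~\ref{lem:clause}.

Conversely, take a satisfying assignment. Put $\epsilon_o=-1$ for occurrences of
true literals and $\epsilon_o=1$ for the others. By Lemma~\ref{lem:face},
$\pi=p_\epsilon/36$ is minimal and satisfies $Z$. Each interval on which
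$p_\epsilon$ has increment $\pm1$ is connected to $[0,1]$ or $[-1,0]$, and is
covered as in Lemma~\ref{lem:cover}. The other intervals are covered by (3) and
Lemma~\ref{lem:clause}.

Finally, let $\theta\in\Pi$ be tight on all tight triples of $\pi$. By
Lemma~\ref{lem:face}, $\theta=p_{\epsilon'}/36$. The intervals next to the
switches are connected to $[0,1]$ or $[-1,0]$, so $\epsilon'=\epsilon$. Thus
$\pi$ is a vertex of $\Pi$, and it is extreme by Theorem~\ref{thm:test}.
\end{proof}

\appendix
\section{Proofs of the placement lemmas}\label{sec:place}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
The real solutions of $3\xi\equiv F\pmod q$ are spaced $q/3$ apart. So one of
them lies in $J$ at distance at least $q/12$ from both ends. It satisfies
$|\xi|\ge C/3$. Number the groups $g=1,\dots,2W-1$, and give the valleys of
group $g$ the \emph{labels} $10^g$, $3\cdot10^g$ and $-4\cdot10^g$.

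Three labels, with repetitions allowed, add up to zero only if they are the
three labels of one group. To see this, let $g$ be the largest index involved.
If all three have index $g$, the claim is immediate. Otherwise, the one or two
labels with index $g$ add up to a nonzero multiple of $10^g$, and the others
contribute at most $8\cdot10^{g-1}$ in absolute value.

Let $\Lambda$ bound the lengths of the grouped valleys and of the odd filler. It
also bounds the defects. Put $L=10\Lambda$. For group $g$, with defect $e$, place
the anchors at the integers
\[
 x=\lfloor\xi\rfloor+10^gL,\qquad y=\lfloor\xi\rfloor+3\cdot10^gL,\qquad
 z=3\xi-e-x-y .
\]
This gives (2). The valley with label $\lambda$ lies within distance $3\Lambda$
of $\xi+\lambda L$. So the grouped valleys are more than $\Lambda$ apart and lie
within a bounded distance of $\xi$. Since $q\ge2C$, property (1) holds for large
$C$.

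For large $C$, a triple in $V^3$ also has integer sum exactly $3\xi$. The sum of
its labels, multiplied by $L$, is then at most $9\Lambda<L$ in absolute value. So
the labels add up to zero, which gives (3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sites}]
Call the following sites \emph{free}: all $I_c$, all $S_o$, and the second site
of each group (d) or (e). Label them by independent variables. Going through the
table from (a) to (e), label the remaining site of each group so that the three
labels add up to zero. The labels are distinct linear forms.

We claim that three labels add up to the zero form only if they make up a group.
Suppose first that the new variable $X$ of a group (d) or (e) occurs. Only two
labels contain $X$, with opposite signs. Each must occur once, and the third
label is then that of the first site of the group. Otherwise, every label
involved is a variable or minus the sum of two variables. A zero sum needs one
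label of the second kind together with the two variables in it. This is a group
(a), (b) or (c).

Let $r$ be the number of sites. Assign integers to the variables one at a time,
so that all differences of two labels and all nonzero sums of three labels stay
nonzero. Each of these $O(r^3)$ forms excludes at most one value of its last
variable. This yields integer labels $\lambda_P=O(r^3)$.

Place each free site within distance $1$ of $q/6+100\lambda_P$, with the required
parity. The prescribed sums determine the other sites. Their parities are
correct, because the numbers $\ell_P+1$ add up to $40$ in (a)--(d) and to $39$ in
(e). Every site is within $4$ of $q/6+100\lambda_P$, and its valley is within
$12$ of that point. For a suitable multiple $q=O(r^3)$ of $24$, we get
$V\subseteq(q/7,q/5)$. A triple in $V^3$ then has integer sum $q/2$. Since
$3\cdot12<100$, its labels add up to zero.
\end{proof}

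\end{document}
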